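\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{When Do Exactly Similar Tests for Nonlinear Cointegration Exist under Heteroskedasticity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how far the asymptotic size guarantee of the cointegration test of Hanck and Massing (2021) can be strengthened. We consider analytic regression functions with a free scale, and Gaussian errors and regressor innovations with date-specific variances. Suppose the regression functions span an infinite-dimensional space, as those of a single smooth transition do. Then, at every sample size, a test whose null rejection probability equals $\alpha$ on some open set of parameters has power exactly $\alpha$ against every random walk alternative. Both ingredients matter: exactly similar and consistent tests exist if the span is finite-dimensional and, in models without time trend, if the variances are constant. We also quantify the obstruction for a one-regressor smooth transition model with unrestricted linear coefficients, bounded transition parameters and independent symmetric innovations. There, the smallest worst-case deviation from $\alpha$ compatible with nontrivial power lies between $e^{-CT^2}$ and $e^{-cT}$.
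\end{abstract}

\section{Introduction}

Long-run economic relations are often nonlinear, and the shocks that drive them rarely have constant variance. The environmental Kuznets curve is usually specified as a polynomial in income, and money demand has been specified as a smooth transition in the interest rate. Both are fitted over decades in which volatility changed. A test of cointegration in such a model has to eliminate two groups of nuisance parameters, the regression coefficients and the variances.

Shin (1994) tested the null of linear cointegration. Cavaliere and Taylor (2006) allowed for variance breaks, while Saikkonen and Choi (2004) and Choi and Saikkonen (2010) developed the nonlinear theory. Hanck and Massing (2021), henceforth HM, combine the two features in a fixed-regressor wild bootstrap. Their main result states that the null rejection probability tends to the nominal level $\alpha$ and that the test is consistent. In their smooth transition simulations with independent Gaussian innovations, the 5\% test rejects between 3.9\% and 8.7\% of the time. This paper asks whether any test can remove the size error altogether, that is, be exactly \emph{similar}.

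Such tests are known when there are no unknown regression coefficients. Under heteroskedasticity of unknown form they are sign randomization tests; see Lehmann and Stein (1949) and Dufour (2003). Davidson and Flachaire (2008) show that a wild bootstrap is then exact for symmetric errors. Dufour and Taamouti (2010) give exact sign tests of fully specified parameter values in linear and nonlinear regressions. For curved null hypotheses, Wijsman (1958) and Linnik (1968) construct similar tests in exponential families under polynomial restrictions. Their method needs the canonical statistic to have a density, which fails when each variance governs one observation. On the negative side, P\"otscher and Preinerstorfer (2023) show that many wild bootstrap tests in linear models have size one, and Dutz and Zhang (2025) exhibit hypotheses that admit no exact randomization test. Both results concern particular classes of tests.

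Our main contribution is a dichotomy that covers all tests. For analytic regression functions with a free scale, similar and consistent tests exist under heteroskedasticity if and only if these functions span a finite-dimensional space. Otherwise a similar test has no power at any sample size. This holds even with Gaussian innovations, and even if similarity is demanded only for arbitrarily mild heteroskedasticity near a well-identified parameter value. Without time trends, every such model does have a similar and consistent test when the variances are constant. Thus each of the two features in HM can be handled exactly, but their combination in general cannot. For the smooth transition model we further show that the size error can be made exponentially small in $T$, and we bound it from below.

The key difficulty is that the unknown mean ranges over a low-dimensional curved set, so that standard completeness arguments do not reach it. We turn similarity into a functional equation of the type studied by Ghurye and Olkin (1962) and analyze it with invariant means, a tool used for stability problems by Sz\'ekelyhidi (1986). The outcome is a linearization principle that, to our knowledge, is new: under heteroskedasticity, a test that is similar on an analytic cone of means is similar on its whole linear span.

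Section \ref{sec:model} sets out the model and Section \ref{sec:tests} gives the results. Section \ref{sec:appl} applies them to the specifications used by HM, and Section \ref{sec:concl} lists what remains open. The proofs are in Appendix \ref{app}.

We write $s\circ a$ for the entrywise product of two vectors, $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|_\infty$ for the supremum norm of a function. ``Almost every'' (a.e.) refers to Lebesgue measure, and open sets are nonempty. The level $\alpha\in(0,1)$ is fixed. A test is a Borel function $\phi$ of the data with values in $[0,1]$, so randomization and bootstrapping are allowed.

\section{The Model and Assumptions}\label{sec:model}

We use the triangular array form of the model in HM. For $t=1,\ldots,T$,
\begin{equation}\label{eq:model}
y_t=h(t,x_t,\vartheta)+\mu_t+u_t,\qquad x_t=T^{-1/2}\sum_{j\le t}v_j,\qquad \mu_t=\rho\sum_{j\le t}w_j,
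\end{equation}
where $x_t\in\R^d$, $\vartheta=(\delta,\theta)\in\R^{q+1}\times\Theta$ and
\[
h(t,x,\vartheta)=\sum_{j=0}^q\delta_j(t/T)^j+g(x,\theta).
\]
The data are $(x,y)=(x_t,y_t)_{t\le T}$. The null of cointegration is $H_0:\rho=0$ and the alternative is $H_1:\rho>0$. For fixed $T$, the factor $T^{-1/2}$ is only a normalization.

\begin{assumption}\label{ass:g}
The set $\Theta\subset\R^k$ is open and connected, and $g$ is real analytic on $\R^d\times\Theta$. The family $\{g(\cdot,\theta):\theta\in\Theta\}$ is closed under multiplication by real numbers.
\end{assumption}

The last condition holds whenever each term of $g$ has its own coefficient. Here $\Theta$ is the natural domain of the formula for $g$. Theorem \ref{thm:imp} requires similarity only on a small part of it, so it also covers the compact parameter spaces of HM.

Let $\cG$ be the linear span of $\{g(\cdot,\theta):\theta\in\Theta\}$. The model has \emph{finite span} if $\dim\cG<\infty$, that is, if it is nested in a regression that is linear in finitely many parameters. Otherwise it has \emph{infinite span}. The leading example is the smooth transition model
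\begin{equation}\label{eq:st}
h(t,x,\vartheta)=\delta_0+\theta_1x+\theta_2\Lambda\big(\theta_4(x-\theta_3)\big),\qquad \Lambda(z)=\frac1{1+e^{-z}},
\end{equation}
whether the slope $\theta_4>0$ is known or not. To see this, take distinct points $z_1,\ldots,z_n$. The functions $\theta_3\mapsto\Lambda(\theta_4(z_i-\theta_3))$ are rational in $e^{\theta_4\theta_3}$ with distinct poles, hence linearly independent on any interval. Therefore
\begin{equation}\label{eq:interp}
\text{the vectors }\big(\Lambda(\theta_4(z_i-\theta_3))\big)_{i\le n}\text{ span }\R^n\text{ as $\theta_3$ runs through any open interval.}
\end{equation}

The variables $u_t,v_t,w_t$, $t\le T$, are mutually independent throughout. In the \emph{Gaussian model},
\[
u_t\sim N(0,\sigma_{u,t}^2),\qquad v_t\sim N(0,\Sigma_{x,t}),\qquad w_t\sim N(0,\sigma_{\mu,t}^2),
\]
with positive variances and positive definite $\Sigma_{x,t}$. We call $\Sigma=(\sigma_{u,t}^2,\Sigma_{x,t})_{t\le T}$ the variance profile. HM allow arbitrary step functions for the variances, so every profile is admissible at a given $T$. Asymptotic statements about power use the following condition.

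\begin{assumption}\label{ass:power}
The Gaussian model holds with $\vartheta$ fixed and $\rho=\rho_T$ bounded. All $\sigma_{u,t}^2$, $\sigma_{\mu,t}^2$ and eigenvalues of $\Sigma_{x,t}$ lie in a fixed interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$.
\end{assumption}

\section{Similar Tests for Nonlinear Cointegration}\label{sec:tests}

\subsection{Roadmap}

Section \ref{sub:fixed} treats the regressors as fixed, as the bootstrap of HM does, and states the linearization principle. Section \ref{sub:all} gives the main theorem, which also covers tests that exploit the randomness of the regressors. Section \ref{sub:exist} constructs similar tests for finite span and for constant variances. Section \ref{sub:quant} bounds the smallest attainable size error.

\subsection{Fixed regressors}\label{sub:fixed}

Let $m_x(\vartheta)=(h(t,x_t,\vartheta))_{t\le T}$, and let $V_x\subset\R^T$ be the linear span of these vectors.

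\begin{proposition}\label{prop:lin}
Let Assumption \ref{ass:g} hold, fix $T$ and $x$, and let $u$ be Gaussian with variances $\sigma_u^2=(\sigma_{u,t}^2)_{t\le T}$. Let $\psi$ be a bounded Borel function on $\R^T$. Suppose there are open sets $U$ and $U'$ such that, for each $\sigma_u^2\in U'$, $E\psi(m_x(\vartheta)+u)$ is constant in $\vartheta\in U$.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma_u^2$, $E\psi(m+u)$ is constant in $m\in V_x$.
\item If $V_x=\R^T$, then $\psi$ is constant a.e. If the model has infinite span, then $V_x=\R^T$ for a.e.~$x$.
\end{enumerate}
\end{proposition}

With infinite span, a test that is similar conditionally on the regressors therefore ignores the data. HM motivate their bootstrap samples by the invariance of the residuals to $\vartheta$; see the remark ending their Section 3.4. That invariance holds for regressions that are linear in the parameters. Proposition \ref{prop:lin} shows that in model \eqref{eq:st} no nondegenerate definition of residuals has it, even in distribution.

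\begin{remark}
Boundedness is essential. Take \eqref{eq:st} with $\theta_4$ known and six distinct $x_t$, and put $b_t=e^{-\theta_4x_t}$. The determinant with rows $(y_t,b_ty_t,1,x_t,b_t,b_tx_t)$ is a nonzero polynomial in $y$. It is affine in each $y_t$ and vanishes at $y=m_x(\vartheta)$, so its null expectation is always zero. The null family is thus boundedly complete but not complete.
\end{remark}

\subsection{Arbitrary tests}\label{sub:all}

A test may be similar on average over $x$ without being similar given $x$. This freedom does not produce power.

\begin{theorem}\label{thm:imp}
Let Assumption \ref{ass:g} hold with infinite span, and consider the Gaussian model for any $T\ge1$ and $d\ge1$. Suppose that $E\phi=\alpha$ under $H_0$ for all $(\vartheta,\Sigma)$ in some open set. Then
\[
E\phi=\alpha\qquad\text{for all }\vartheta,\ \Sigma,\ (\sigma_{\mu,t}^2)_{t\le T}\text{ and }\rho\ge0 .
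\]
\end{theorem}

\begin{corollary}\label{cor}
In the model of Theorem \ref{thm:imp}, let $(\vartheta,\Sigma)$ range over an open set.
\begin{enumerate}[label=(\roman*)]
\item A $p$-value that is exactly uniform under $H_0$ is exactly uniform under $H_1$.
\item An unbiased level-$\alpha$ test has power identically equal to $\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}
The null of HM also allows serial correlation and endogeneity. A test that is similar on that larger null satisfies the hypothesis of Theorem \ref{thm:imp} and so cannot be consistent. The theorem also holds if a fixed function $\kappa(x)\in\R^T$, such as a leads-and-lags term, is added to \eqref{eq:model} under both hypotheses: apply it to $\phi(x,y+\kappa(x))$.
\end{remark}

\subsection{Finite span or constant variances}\label{sub:exist}

The next procedure combines the superfluous trend test of Park (1990) with sign changes across groups, as in Canay, Romano and Shaikh (2017). Its inputs are integers $G\le T$ and $l\ge1$ and a list of regressors that depend only on $t$ and $x_t$.

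\begin{enumerate}
\item Split the dates into the classes $I_i=\{t\le T:t\equiv i \bmod G\}$, $i=1,\ldots,G$.
\item Within $I_i$, regress $f_t=(t/T)^l$ on the listed regressors. Let $c_i\in\R^T$ be the residual vector, set to zero outside $I_i$.
\item Put $Z_i=c_i'y+\epsilon_i$, where the $\epsilon_i$ are auxiliary independent $N(0,1)$ draws.
\item Compare $|\sum_iZ_i|$ with the $2^G$ values $|\sum_is_iZ_i|$, $s\in\{\pm1\}^G$. Reject if the upper-tail $p$-value, with ties randomized, is at most $\alpha$.
\end{enumerate}

\begin{theorem}\label{thm:exist}
Let Assumption \ref{ass:g} hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose the model has finite span. There are tests $\phi_T$ with $E(\phi_T\mid x)=\alpha$ under $H_0$ for all $T$, $x$, $\vartheta$ and all symmetric laws of the $u_t$. Under Assumption \ref{ass:power} their power tends to one whenever $T\rho\to\infty$.
\item Suppose $q=0$ and the Gaussian model holds with unknown variances that depend on neither $t$ nor $T$. Whatever the span, there are tests $\phi_T$ with $E\phi_T=\alpha$ under $H_0$ for all $T$, $\vartheta$ and variances. Their power tends to one for every fixed $\rho>0$.
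\end{enumerate}
\end{theorem}

Theorem \ref{thm:imp} and part (i) give the dichotomy stated in the introduction. The rate in (i) is optimal, since the total variation distance between the null and the alternative is at most $E\|\mu\|/\underline\sigma\le T\rho\bar\sigma/\underline\sigma$. The test in (ii) exchanges adjacent observations through a reversible move, in the spirit of Besag and Clifford (1989). It removes the unknown regressor variance by the ``demon'' device of Creutz (1983).

\subsection{The smallest attainable size error}\label{sub:quant}

Consider model \eqref{eq:st} with $d=1$ and parameter space
\begin{equation}\label{eq:space}
(\delta_0,\theta_1,\theta_2)\in\R^3,\qquad \theta_3\in[\underline\theta_3,\bar\theta_3],\qquad \theta_4\in[\underline\theta_4,\bar\theta_4],
\end{equation}
where $\underline\theta_3<\bar\theta_3$ and $0<\underline\theta_4\le\bar\theta_4$. Define the \emph{size error} of a test by
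\[
\varepsilon(\phi)=\sup|E\phi-\alpha| .
\]
The supremum is taken under $H_0$, over \eqref{eq:space} and over all symmetric densities of the $u_t$ and $v_t$, which may differ across dates.

\begin{theorem}\label{thm:quant}
In model \eqref{eq:st} with parameter space \eqref{eq:space}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $T$, every test $\phi$ and every alternative in the Gaussian model,
\[
|E\phi-\alpha|\le 2^{2T^2+T+1}\,\varepsilon(\phi).
\]
\item Given $\pi\in(\alpha,1)$, $\underline\sigma$ and $\bar\sigma$, there are $c>0$ and tests $\phi_T$ with $\varepsilon(\phi_T)\le e^{-cT}$ for all large $T$. Under Assumption \ref{ass:power} they satisfy $\liminf E\phi_T\ge\pi$ whenever $T\rho\to\infty$.
\end{enumerate}
\end{theorem}

Fix a sequence of alternatives as in (ii), and let $\varepsilon_T^*$ be the infimum of the size error over tests with power at least $\pi$. Then
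\[
e^{-CT^2}\le\varepsilon_T^*\le e^{-cT}
\]
for some $c,C>0$ and all large $T$. The upper bound is uniform over all variance profiles and includes $\theta_2=0$, where $\theta_3$ and $\theta_4$ are not identified.

\section{Two Specifications}\label{sec:appl}

The Kuznets curve in HM is a cubic polynomial with a linear trend. It has finite span, so Theorem \ref{thm:exist}(i) applies. With independent symmetric errors and exogenous regressors it can be tested with exact size, at the optimal rate, under arbitrary heteroskedasticity.

Their money demand equation has two regressors and a logistic transition. It has infinite span by \eqref{eq:interp}, so Theorem \ref{thm:imp} applies. Neither iterating the bootstrap nor changing the statistic can yield a test with exact size and any power. The two models have about the same number of parameters. What separates them is the dimension of the span.

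\section{Concluding Remarks}\label{sec:concl}

For the models of Assumption \ref{ass:g}, asymptotically correct size under heteroskedasticity can be upgraded to exact size, while keeping consistency, only when the span is finite. The result concerns similarity and does not exclude conservative tests, although by Corollary \ref{cor} any such test with power is biased. It needs an open set of variance profiles and does not cover a known, fixed number of breaks.

The positive results assume independent innovations. They mark what is attainable, and we make no claim about the small-sample power of these tests. The bound in Theorem \ref{thm:quant}(i) uses unbounded linear coefficients and non-Gaussian null laws. We have not determined the order of $\log(1/\varepsilon_T^*)$ between $T$ and $T^2$.

\section*{References}
\begin{small}
\begin{description}[itemsep=0pt]
\item Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.
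\item Canay, I., Romano, J. and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Cavaliere, G. and Taylor, A.M.R. (2006). Testing the null of co-integration in the presence of variance breaks. \emph{J. Time Ser. Anal.} 27, 613--636.
\item Choi, I. and Saikkonen, P. (2010). Tests for nonlinear cointegration. \emph{Econometric Theory} 26, 682--709.
\item Creutz, M. (1983). Microcanonical Monte Carlo simulation. \emph{Phys. Rev. Lett.} 50, 1411--1414.
\item Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{J. Econometrics} 146, 162--169.
\item Dufour, J.-M. (2003). Identification, weak instruments, and statistical inference in econometrics. \emph{Canad. J. Econ.} 36, 767--808.
\item Dufour, J.-M. and Taamouti, A. (2010). Exact optimal inference in regression models under heteroskedasticity and non-normality of unknown form. \emph{Comput. Statist. Data Anal.} 54, 2532--2553.
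\item Dutz, D. and Zhang, X. (2025). Limitations of randomization tests in finite samples. arXiv:2512.07099.
\item Ghurye, S. and Olkin, I. (1962). A characterization of the multivariate normal distribution. \emph{Ann. Math. Statist.} 33, 533--541.
\item Hanck, C. and Massing, T. (2021). Testing for nonlinear cointegration under heteroskedasticity. arXiv:2102.08809.
\item Hewitt, E. and Ross, K. (1963). \emph{Abstract Harmonic Analysis I}. Springer.
\item Lehmann, E. and Romano, J. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lehmann, E. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20, 28--45.
\item Linnik, Yu. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Park, J. (1990). Testing for unit roots and cointegration by variable addition. \emph{Adv. Econometrics} 8, 107--133.
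\item P\"otscher, B. and Preinerstorfer, D. (2023). How reliable are bootstrap-based heteroskedasticity robust tests? \emph{Econometric Theory} 39. arXiv:2005.04089.
\item Saikkonen, P. and Choi, I. (2004). Cointegrating smooth transition regressions. \emph{Econometric Theory} 20, 301--340.
\item Shin, Y. (1994). A residual-based test of the null of cointegration against the alternative of no cointegration. \emph{Econometric Theory} 10, 91--115.
\item Sz\'ekelyhidi, L. (1986). Note on Hyers's theorem. \emph{C. R. Math. Rep. Acad. Sci. Canada} 8, 127--129.
\item Trefethen, L. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Wijsman, R. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.
\end{description}
\end{small}

\appendix
\section{Proofs}\label{app}

\subsection{A functional equation}

Let $V$ be a finite-dimensional real vector space. Call a nonempty set $M\subset V$ an \emph{irreducible spanning cone} if it is closed under multiplication by real numbers and is not contained in a finite union of proper subspaces of $V$.

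Suppose $M$ spans $V$, is closed under scalar multiplication, and is the image of a connected open set under an analytic map. Then it is such a cone. Indeed, each nonzero linear functional on $V$ pulls back to a nonzero analytic function, and a finite product of those is nonzero.

Let $\mathbb E$ be a real vector space of dimension $n$, let $A_1,\ldots,A_J:V\to\mathbb E$ be linear, and put $W_{kl}=(A_k-A_l)V$. We study bounded functions $f_1,\ldots,f_J$ on $\mathbb E$ that satisfy
\begin{equation}\label{eq:fe}
\Big|\sum_{j=1}^Jf_j(a+A_jm)\Big|\le\varepsilon\qquad\text{for all }a\in\mathbb E,\ m\in M,
\end{equation}
where $M$ is an irreducible spanning cone. A function is \emph{$W$-invariant} if it is unchanged by all translations in the subspace $W$.

Fix an invariant mean $\mathsf m$, that is, a positive, translation invariant linear functional on all bounded functions on $\R$ with $\mathsf m(1)=1$ (Hewitt and Ross, 1963, Section 17). For $\ell\in\mathbb E$ put
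\[
P_\ell f(a)=\mathsf m\big(\lambda\mapsto f(a+\lambda\ell)\big).
\]
The operator $P_\ell$ is a linear projection of norm one onto the $\R\ell$-invariant bounded functions. It commutes with all translations. In particular, it preserves $W$-invariance, and $P_\ell f_1,\ldots,P_\ell f_J$ again satisfy \eqref{eq:fe}. We do not need different $P_\ell$ to commute.

\begin{lemma}\label{lem:tree}
Let \eqref{eq:fe} hold with $J\ge2$ distinct maps $A_j$. Let $\mathcal I$ be the space of finite sums of bounded functions, each of which is $W_{kl}$-invariant for some $k\ne l$. Then every $f_j$ is within $J^{n-1}\varepsilon$ of an element of $\mathcal I$ in the supremum norm.
\end{lemma}

\begin{proof}
Define $D_0=0$ and $D_i=1+(J-1)D_{i-1}$, so that $D_i\le J^{i-1}$ for $i\ge1$. We show by induction on $i$ that the distance is at most $D_i\varepsilon$ if all $f_j$ are invariant under a subspace $W$ of codimension $i$. The lemma is the case $i=n$.

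If $W$ contains some $W_{kl}$ with $k\neq l$, then $f_j\in\mathcal I$. This covers $i=0$. Otherwise the subspaces $\{m:(A_k-A_l)m\in W\}$, $k\ne l$, are proper, and some $m\in M$ lies in none of them. Fix $j$ and put $\ell_k=(A_k-A_j)m$. Use \eqref{eq:fe} at $(a-\lambda A_jm,\lambda m)$ and apply $\mathsf m$ in $\lambda$. This gives
\[
\Big\|f_j+\sum_{k\ne j}P_{\ell_k}f_k\Big\|_\infty\le\varepsilon .
\]
For each $k\ne j$, the functions $P_{\ell_k}f_1,\ldots,P_{\ell_k}f_J$ satisfy \eqref{eq:fe} and are invariant under $W+\R\ell_k$, which has codimension $i-1$. By induction, $P_{\ell_k}f_k$ is within $D_{i-1}\varepsilon$ of an element of $\mathcal I$. Summing over $k\ne j$ completes the step.
\end{proof}

\begin{lemma}\label{lem:main}
Let \eqref{eq:fe} hold. Let $\nu_1,\ldots,\nu_J$ be finitely supported probability measures on $\mathbb E$ such that, for every linear functional $\xi$ on $\mathbb E$,
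\begin{equation}\label{eq:compat}
\xi A_j=\xi A_k\quad\Longrightarrow\quad \xi\text{ has the same law under $\nu_j$ and $\nu_k$.}
\end{equation}
Put $F(a)=\sum_j\int f_j(a+z)\,\nu_j(\mathrm dz)$.
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon=0$, then $F=0$.
\item Suppose that $T\ge1$, $\mathbb E=\R^n$ with $n\le T$, $J\le4^T$, and every $W_{kl}$ is a coordinate subspace. Then $\|F\|_\infty\le2^{T+1}4^{nT}\varepsilon$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:compat} holds if $\nu_j$ is the point mass at $A_jh$, for any $h\in V$. The lemma thus extends \eqref{eq:fe} from $M$ to $V$.

\begin{proof}
We use induction on $n$. If $A_j=A_k$, then $\nu_j=\nu_k$ by \eqref{eq:compat} and the Cram\'er--Wold theorem, and the two terms can be merged. So assume that the $A_j$ are distinct. If $J=1$, as is necessarily the case for $n=0$, then $\|F\|_\infty\le\|f_1\|_\infty\le\varepsilon$.

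Let $J\ge2$. Choose nonzero $\ell_1,\ldots,\ell_L$ such that every $W_{kl}$, $k\ne l$, contains one of them. In case (ii) take the coordinate vectors, so that $L\le T$. Put $Q_0=I$ and $Q_i=Q_{i-1}(I-P_{\ell_i})$. Then $Q_i$ has norm at most $2^i$, and
\[
F=Q_LF+\sum_{i=1}^LQ_{i-1}P_{\ell_i}F .
\]
The operator $Q_L$ annihilates $\mathcal I$, because each factor preserves $\R\ell_i$-invariance and the $i$th factor kills functions with that invariance. The space $\mathcal I$ is closed under translations, so by Lemma \ref{lem:tree}, $F$ is within $J^n\varepsilon$ of an element of $\mathcal I$. Hence
\begin{equation}\label{eq:rec}
\|F\|_\infty\le2^LJ^n\varepsilon+2^L\max_i\|P_{\ell_i}F\|_\infty .
\end{equation}

Since the $\nu_j$ have finite support, $P_{\ell_i}F$ is formed from the $P_{\ell_i}f_j$ just as $F$ is formed from the $f_j$. These functions are defined on the quotient $\mathbb E/\R\ell_i$, which has dimension $n-1$. The induced maps and measures inherit \eqref{eq:fe}, \eqref{eq:compat} and, in case (ii), the coordinate property. Induction and \eqref{eq:rec} now give (i). For (ii) they give
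\[
\|F\|_\infty\le\big(2^T4^{nT}+2^{2T+1}4^{(n-1)T}\big)\varepsilon=(2^T+2)4^{nT}\varepsilon\le2^{T+1}4^{nT}\varepsilon.\qedhere
\]
\end{proof}

\subsection{The impossibility results}

We repeatedly use that the canonical statistic of an exponential family is complete when the natural parameter ranges over an open set (Lehmann and Romano, 2005, Theorem 4.3.1).

\begin{proof}[Proof of Proposition \ref{prop:lin}]
(i) Put $H_\vartheta(a)=2^{-T}\sum_s\psi(m_x(\vartheta)+s\circ a)$, where $s$ runs through $\{\pm1\}^T$. This is a function of $(a_t^2)_{t\le T}$, and $EH_\vartheta(u)=E\psi(m_x(\vartheta)+u)$. Fix $\vartheta_0\in U$. By completeness, $H_\vartheta=H_{\vartheta_0}$ a.e.~for each $\vartheta\in U$.

Now fix any $\sigma_u^2$ and put $\bar\psi(m)=E\psi(m+u)$, which is bounded and real analytic. As $s\circ u$ has the law of $u$,
\[
2^{-T}\sum_s\bar\psi(m_x(\vartheta)+s\circ a)-EH_{\vartheta_0}(a+u)=0
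\]
for all $a$ and all $\vartheta\in U$. By analytic continuation this holds for all $\vartheta$. It is \eqref{eq:fe} with $\varepsilon=0$, $V=V_x$ and $M=\{m_x(\vartheta)\}$. The terms are $f_s(a)=2^{-T}\bar\psi(s\circ a)$ with $A_sm=s\circ m$, and $f_0(a)=-EH_{\vartheta_0}(a+u)$ with $A_0=0$. Lemma \ref{lem:main}(i) extends the identity to all $m\in V_x$. At $a=0$ it says that $\bar\psi$ is constant on $V_x$.

(ii) The first claim follows from (i) and completeness of the Gaussian location family. For the second, take linearly independent $\gamma_1,\ldots,\gamma_T\in\cG$. Then $\det(\gamma_i(x_t))$ is analytic in $x$ and not identically zero, so it is nonzero a.e.
\end{proof}

For $b=(b_1,\ldots,b_T)\in(\R^d)^T$ and $r\in\{\pm1\}^T$, let $x^r$ be the path $x^r_t=\sum_{j\le t}r_jb_j$. The proof of Theorem \ref{thm:imp} needs to exclude linear relations between two such paths.

\begin{lemma}\label{lem:paths}
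Let $\cG$ be an infinite-dimensional space of real analytic functions on $\R^d$. For a.e.~$b$ the following holds. If $r,\tilde r,\varsigma\in\{\pm1\}^T$ and $\eta\in\R^T$ satisfy
\begin{equation}\label{eq:rel}
\sum_t\eta_t\big\{\gamma(x^r_t)-\varsigma_t\gamma(x^{\tilde r}_t)\big\}=0\qquad\text{for all }\gamma\in\cG,
\end{equation}
then $\varsigma\circ\eta=\eta$ or $\varsigma\circ\eta=-\eta$.
\end{lemma}

\begin{proof}
We may assume that $\cG$ has a countably infinite basis. The exceptional sets below are then Borel, being defined by rank conditions on countably many continuous functions.

Consider maps $\tau(z)=\pm z+p$ and signs $\omega\in\{\pm1\}$. Call $(\tau,\omega)$ a \emph{near symmetry} if $\gamma(\tau(\cdot))=\omega\gamma$ for all $\gamma$ in a subspace of finite codimension in $\cG$. Near symmetries form a group. As $\dim\cG=\infty$, no $\tau$ is a near symmetry with both signs.

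Let $\Pi_\pm$ be the set of $p$ for which $z\mapsto\pm z+p$ occurs in a near symmetry. The set $\Pi_+$ is a Borel subgroup of $\R^d$. If it had positive measure, it would equal $\R^d$ by Steinhaus's theorem. It would then contain finitely many vectors that generate a dense subgroup. On a subspace of finite codimension, $|\gamma|$ and hence $\gamma$ would be constant, which is impossible. So $\Pi_+$ is null. The set $\Pi_-$ lies in a coset of $\Pi_+$ and is null too.

We use the following fact.
\begin{itemize}
\item[$(*)$] If $(\tau,\omega)$ is not a near symmetry and $Z\subset\R^d$ is finite, then some $\gamma\in\cG$ vanishes on $Z$ and has $\gamma(z)\ne\omega\gamma(\tau(z))$ for a.e.~$z$.
\end{itemize}
It holds because vanishing on $Z$ defines a subspace of finite codimension, and a nonzero analytic function is nonzero a.e.

There are finitely many choices of $r,\tilde r,\varsigma$ and of the last index $t$ with $\eta_t\ne0$, so fix them. We have $x_t^{\tilde r}=\tau(x_t^r)$, where
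\[
\tau(z)=\iota z+p,\qquad \iota=r_t\tilde r_t,\qquad p=\sum_{j<t}(\tilde r_j-\iota r_j)b_j .
\]
Suppose $\tilde r_j\ne\iota r_j$ for some $j<t$. Then $p\notin\Pi_+\cup\Pi_-$ for a.e.~$(b_1,\ldots,b_{t-1})$. Apply $(*)$ with $\omega=\varsigma_t$ and $Z=\{x_j^r,x_j^{\tilde r}:j<t\}$. It contradicts \eqref{eq:rel} for a.e.~$b_t$.

It remains to treat the case $x_j^{\tilde r}=\iota x_j^r$ for all $j\le t$. The map from $b$ to $x^r$ is linear and invertible, so we may use the $x_j^r$ as coordinates. Apply $(*)$ in $z=x_j^r$, with $Z=\{\pm x_i^r:i\le t,\ i\ne j\}$. Outside a null set, $\eta_j\ne0$ then forces $(z\mapsto\iota z,\varsigma_j)$ to be a near symmetry. This can hold for only one sign, so $\varsigma$ is constant on the support of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
Shrink the open set to a product $U\times U'$. Put $\psi=\phi-\alpha$ and
\begin{equation}\label{eq:H}
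H_\vartheta(a,b)=4^{-T}\sum_{r,s}\psi\big(x^r,\,m_{x^r}(\vartheta)+s\circ a\big).
\end{equation}
Under $H_0$, symmetry gives $E\psi=EH_\vartheta(u,T^{-1/2}v)$. The function $H_\vartheta$ is unchanged when any $a_t$ or $b_t$ changes sign. It is therefore a function of $(a_t^2,b_tb_t')_{t\le T}$, the canonical statistic of the family indexed by $\Sigma$. By completeness, $H_\vartheta=0$ a.e.~for each $\vartheta\in U$.

Fix the variances at which power is to be evaluated, and put $\bar\psi(x,m)=E\psi(x,m+u)$. This is real analytic in $m$. By Fubini's theorem, for a.e.~$b$,
\begin{equation}\label{eq:Hbar}
EH_\vartheta(a+u,b)=4^{-T}\sum_{r,s}\bar\psi\big(x^r,\,m_{x^r}(\vartheta)+s\circ a\big)
\end{equation}
vanishes for all $a$ and all $\vartheta$ in a countable dense subset of $U$. By continuity and analytic continuation, it vanishes for all $\vartheta$.

Fix such a $b$ for which Lemma \ref{lem:paths} also holds. Let $M$ be the set of restrictions of the functions $h(\cdot,\cdot,\vartheta)$ to the finite set $\mathcal N=\{(t,x_t^r):t\le T,\ r\in\{\pm1\}^T\}$, and let $V$ be its span. By Assumption \ref{ass:g}, $M$ is an irreducible spanning cone. Define
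\begin{equation}\label{eq:fA}
f_{r,s}(a)=4^{-T}\bar\psi(x^r,s\circ a),\qquad A_{r,s}h=\big(s_th(t,x_t^r)\big)_{t\le T}.
\end{equation}
Then \eqref{eq:fe} holds with $\varepsilon=0$.

Fix $h=h(\cdot,\cdot,\vartheta)\in M$ and $\mu\in\R^T$. Let $\nu_{r,s}$ put mass $1/2$ on each of $A_{r,s}h\pm s\circ\mu$. To check \eqref{eq:compat}, suppose $\xi'A_{r,s}=\xi'A_{\tilde r,\tilde s}$. Since $V$ contains the restrictions of $\cG$, \eqref{eq:rel} holds with $\eta=s\circ\xi$ and $\varsigma=s\circ\tilde s$. Lemma \ref{lem:paths} gives $\tilde s\circ\xi=\pm s\circ\xi$. Hence $\xi'(\tilde s\circ\mu)=\pm\xi'(s\circ\mu)$, and \eqref{eq:compat} follows. Lemma \ref{lem:main}(i) at $a=0$ yields
\[
2^{-T}\sum_r\tfrac12\Big\{\bar\psi\big(x^r,m_{x^r}(\vartheta)+\mu\big)+\bar\psi\big(x^r,m_{x^r}(\vartheta)-\mu\big)\Big\}=0 .
\]
Integrate over $b=T^{-1/2}v$ and over the random walk $\mu$. Each $x^r$ has the law of $x$, and $-\mu$ has the law of $\mu$. The result is $E\phi-\alpha=0$.
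\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply Theorem \ref{thm:imp} at each level. For (ii), $E\phi$ is continuous in $\rho$, at most $\alpha$ at $\rho=0$ and at least $\alpha$ for $\rho>0$. So the test is similar, and Theorem \ref{thm:imp} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}(i)]
Write $\varepsilon=\varepsilon(\phi)$ and use the notation \eqref{eq:H}--\eqref{eq:fA}. Take $(a,b)$ with nonzero entries. Let $u_t=a_t\zeta_t$ and $T^{-1/2}v_t=b_t\tilde\zeta_t$, where the $\zeta_t,\tilde\zeta_t$ are i.i.d.~uniform on $\{z:1-\omega\le|z|\le1+\omega\}$. Under this null law, $E\psi$ is the average of $H_\vartheta$ over a box of fixed shape centered at $(a,b)$. Letting $\omega\to0$, Lebesgue's differentiation theorem gives $|H_\vartheta|\le\varepsilon$ a.e.

Now let $u$ have its Gaussian law under the given alternative. For a.e.~$b$, \eqref{eq:Hbar} is at most $\varepsilon$ in absolute value for all $a$ and a countable dense set of $\vartheta$. By continuity this extends to all $\vartheta$ in \eqref{eq:space}.

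For a.e.~$b$, distinct points of $\mathcal N$ also have distinct second coordinates. Let $M$ consist of the restrictions of \eqref{eq:st} to $\mathcal N$, with $\theta_4=\bar\theta_4$ and $\theta_3\in(\underline\theta_3,\bar\theta_3)$. By \eqref{eq:interp}, its span $V$ is the space of all functions on $\mathcal N$, and $M$ is an irreducible spanning cone. Thus \eqref{eq:fe} holds with $J=4^T$ and $n=T$.

The $t$th coordinate of $(A_{r,s}-A_{\tilde r,\tilde s})h$ involves only values of $h$ at date $t$. Values at different dates can be chosen freely in $V$, so the range of this map is a coordinate subspace. Apply Lemma \ref{lem:main}(ii) with point masses at $A_{r,s}\tilde h$, where $\tilde h(t,z)=h(t,z,\vartheta)+\mu_t$. At $a=0$ it gives
\[
\Big|2^{-T}\sum_r\bar\psi\big(x^r,m_{x^r}(\vartheta)+\mu\big)\Big|\le2^{2T^2+T+1}\varepsilon .
\]
Integrating over $b$ and $\mu$ proves the claim.
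\end{proof}

\subsection{The constructions}

\begin{lemma}\label{lem:sign}
Let $\phi^0$ be the test of Section \ref{sub:exist}, possibly with some $c_i$ replaced by zero. Put $\beta=\sum_i|c_i'm_x(\vartheta)|$.
\begin{enumerate}[label=(\roman*)]
\item Under $H_0$ with symmetric $u_t$, $|E(\phi^0\mid x)-\alpha|\le\beta$.
\item Let Assumption \ref{ass:power} hold, $\beta\le1$ and $\sum_i\|c_i\|^2\ge\kappa T$. Then, with $C$ depending only on $\alpha,\underline\sigma,\bar\sigma$,
\[
E(1-\phi^0\mid x)\le C\Big\{\frac{l^2}{\kappa^2}\Big(\frac1{(T\rho)^2}+\frac1G\Big)\Big\}^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $x$.

(i) The $c_i$ have disjoint supports, so the variables $c_i'u+\epsilon_i$ are independent and symmetric. Applied to them, the test rejects with probability exactly $\alpha$ (Lehmann and Romano, 2005, Theorem 15.2.1). Shifting each $\epsilon_i$ by $c_i'm_x(\vartheta)$ changes their joint law by at most $\beta$ in total variation.

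(ii) Put $\bar c=\sum_ic_i$ and $S_j=\sum_{t\ge j}\bar c_t$. As the $c_i$ are residuals of $f$, we have $\bar c'f=\sum_i\|c_i\|^2\le T$. Summation by parts, with $f_0=0$, gives
\[
\kappa T\le\bar c'f=\sum_jS_j(f_j-f_{j-1})\le lT^{-1/2}\Big(\sum_jS_j^2\Big)^{1/2}.
\]
Since $\bar c'\mu=\rho\sum_jS_jw_j$, the Gaussian variable $\sum_iZ_i$ has variance at least $A=\underline\sigma^2\rho^2\kappa^2T^3/l^2$. Next, $|I_i|\le2T/G$, so
\[
\operatorname{Var}(c_i'\mu)\le\bar\sigma^2\rho^2T\|c_i\|_1^2\le2\bar\sigma^2\rho^2T^2\|c_i\|^2/G .
\]
Hence $E\sum_iZ_i^2\le B=(2+\bar\sigma^2)T+2\bar\sigma^2\rho^2T^3/G$.

By Hoeffding's inequality, the test rejects if $(\sum_iZ_i)^2>2\log(2/\alpha)\sum_iZ_i^2$. Split according to whether $\sum_iZ_i^2>\lambda B$. Markov's inequality and the bound on a Gaussian density show that the acceptance probability is at most $1/\lambda+\{2\log(2/\alpha)\lambda B/A\}^{1/2}$. Take $\lambda=(A/B)^{1/3}$.
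\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(i) Use as regressors the trend terms and a basis of $\cG$, $p$ functions in all. Then $\beta=0$. Take $G=\lfloor\sqrt T\rfloor$, and choose $l\in\{1,\ldots,p+1\}$ to maximize $\sum_i\|c_i^{(l)}\|^2$. This choice depends only on $x$, so Lemma \ref{lem:sign}(i) gives exact size.

Consider the Gram matrix of the vectors $((t/T)^l)_{t\in I_i}$, $l\le p+1$, divided by $|I_i|$. It converges, uniformly in $i$, to the positive definite matrix $(1/(l+l'+1))_{l,l'}$. For large $T$ its eigenvalues therefore exceed some $\lambda_0>0$. Some combination of these $p+1$ vectors, with a unit coefficient vector, is orthogonal on $I_i$ to the $p$ regressors. That combination equals its own residual, so $\sum_l\|c_i^{(l)}\|^2\ge\lambda_0|I_i|$ by the Cauchy--Schwarz inequality. Lemma \ref{lem:sign}(ii) applies with $\kappa=\lambda_0/(p+1)$.

(ii) Cut the sample into blocks of $d+5$ consecutive dates, discarding any remainder. Label the dates within a block $0,\ldots,d+4$, and put
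\[
(\tilde v_1,\tilde v_2,\tilde v_3)=(v_1+v_2,\,-v_2,\,v_2+v_3).
\]
This linear involution exchanges $x_1$ and $x_2$ and leaves $x_0$ and $x_3$ unchanged. Define the observable quantities
\[
S=\sum_{j=4}^{d+4}v_jv_j',\qquad \tilde S=S+\sum_{j=1}^3(v_jv_j'-\tilde v_j\tilde v_j'),
\]
\[
\chi=\mathbf 1(\tilde S\succ0)\,\operatorname{sign}\{(y_2-y_1)(y_3-y_0)\},
\]
where $\succ0$ means positive definite. The matrix $S$ is Wishart with $d+1$ degrees of freedom. Its density on $\{S\succ0\}$ is thus proportional to $\exp\{-\operatorname{tr}(\Sigma_x^{-1}S)/2\}$. The map
\[
(v_1,v_2,v_3,S,u_1,u_2)\mapsto(\tilde v_1,\tilde v_2,\tilde v_3,\tilde S,u_2,u_1)
\]
is an involution of $\{S\succ0,\ \tilde S\succ0\}$. It preserves Lebesgue measure and $S+\sum_{j=1}^3v_jv_j'$, and hence the joint density. Under $H_0$ it exchanges $y_1$ and $y_2$ and fixes $y_0$ and $y_3$, so it reverses the sign of $\chi$.

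Given the earlier blocks, $\chi$ therefore takes each of the values $\pm1$ with probability $p_d/2$, where $p_d=P(\tilde S\succ0)>0$. By linear invariance $p_d$ does not depend on $\Sigma_x$. So under $H_0$ the $\chi$'s are i.i.d.~with a known law. Reject for large values of their average, randomizing at the boundary. The size is exactly $\alpha$, and the critical value tends to zero. If $T<d+5$, put $\phi_T=\alpha$.

For fixed $\rho>0$, let $\chi^0$ be $\chi$ computed with $\mu_t+u_t$ in place of $y_t$. The two differences in $\chi^0$ are centered Gaussian with covariance $\rho^2\sigma_\mu^2>0$, and they are independent of the indicator. So the $\chi^0$ are i.i.d.~with a positive mean. Since $\max_t|g(x_t,\theta)-g(x_{t-1},\theta)|\to0$ in probability, $P(\chi\ne\chi^0)\to0$ uniformly over blocks. The average of the $\chi$'s thus converges in probability to a positive constant.
\end{proof}

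\begin{proof}[Proof of Theorem \ref{thm:quant}(ii)]
Put $\eta=1-\pi$. We choose constants $R$, $\tau$, $G\ge5$ and $\omega$ in this order, and take $T$ large. Let $K=\lfloor\tau T/(8G)\rfloor$ and $\kappa=\tau^2/256$. Let $\phi^0$ be the test of Section \ref{sub:exist} with $l=1$, regressors $1,x_t,\ldots,x_t^K$, and $c_G$ replaced by zero. Let $\mathcal D$ be the event that
\begin{enumerate}[label=(\alph*)]
\item $\max_t|x_t|\le R$;
\item $\sum_i\|c_i\|^2\ge\kappa T$;
\item no interval of length $2\omega$ contains more than one sixth of the $x_t$, $t\in I_G$.
\end{enumerate}
Put $\mathcal E=\{\max_{t\in I_G}|y_t|\le T\}$ and
\[
\phi_T=\alpha+\mathbf 1(\mathcal D\cap\mathcal E)(\phi^0-\alpha).
\]

\emph{Size.} We condition on $x$ and may assume that $\mathcal D$ holds. Write $h(z)$ for the function \eqref{eq:st}. If $(\delta_0,\theta_1,\theta_2)\ne0$, then $h$ has at most three zeros, because $\Lambda''$ has only one. By compactness and homogeneity there is $k_0>0$ such that $\max_{i\le4}|h(z_i)|\ge k_0|\theta_2|$ for all parameters in \eqref{eq:space} and all $z_1,\ldots,z_4\in[-R,R]$ at mutual distance at least $\omega$.

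Suppose first that $k_0|\theta_2|>T$. Then three intervals of length $2\omega$ cover $\{z\in[-R,R]:|h(z)|\le T\}$. By (c), $|h(x_t)|>T$ for at least half of the dates in $I_G$. At each of these dates $P(|y_t|\le T\mid x)\le1/2$ by symmetry. Hence
\[
|E(\phi_T\mid x)-\alpha|\le P(\mathcal E\mid x)\le2^{-|I_G|/2}.
\]

Suppose next that $k_0|\theta_2|\le T$. The function $z\mapsto\Lambda(\theta_4(z-\theta_3))$ is analytic and bounded by one on the strip $|\operatorname{Im}z|\le1/\bar\theta_4$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), it is within $k_1e^{-k_2K}$ of a polynomial of degree $K$ on $[-R,R]$. The constants $k_1,k_2>0$ depend only on $R$ and $\bar\theta_4$. The $c_i$ annihilate such polynomials and $\sum_i\|c_i\|_1\le T$, so
\[
\beta\le(k_1/k_0)T^2e^{-k_2K}.
\]
As $c_G=0$, the event $\mathcal E$ is independent of $\phi^0$ given $x$. Lemma \ref{lem:sign}(i) therefore bounds the conditional size error by $\beta$. In both cases the bound is at most $e^{-cT}$ for some $c>0$.

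\emph{Power.} By Kolmogorov's inequality, we can choose $R$ so that (a) fails with probability at most $\eta/4$. For $j\ge1$ and $z>0$, Assumption \ref{ass:power} gives
\begin{equation}\label{eq:close}
P(|x_{t+jG}-x_t|\le z)\le z\,\underline\sigma^{-1}\{T/(jG)\}^{1/2}.
\end{equation}
Call two dates $t,t'$ in the same class a close pair if $|t-t'|\le\tau T$ and $|x_t-x_{t'}|\le8RG/T$. Summing \eqref{eq:close} over $t$ and $j\le\tau T/G$ bounds the expected number of close pairs by $16R\sqrt\tau\,T/\underline\sigma$. Choose $\tau$ with $64R\sqrt\tau/\underline\sigma\le\eta/4$. Then, with probability at least $1-\eta/4$, there are at most $T/4$ close pairs. Note that $\tau$ and $\kappa$ do not depend on $G$.

We claim that this event and (a) imply (b). Sort each of $I_1,\ldots,I_{G-1}$ by the value of $x_t$ and consider neighbors in this order. For large $T$ there are at least $3T/4$ neighboring pairs. By (a), at most $T/(4G)$ of them in each class have $|x_t-x_{t'}|>8RG/T$. So at least $T/4$ neighboring pairs have $|t-t'|>\tau T$, and
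\[
\sum_{\text{neighbors}}|f_t-f_{t'}|\ge\tau T/4 .
\]
Let $p_i$ be the polynomial fitted in class $i$, with its values truncated to $[0,1]$. The line splits into at most $K$ intervals on which $p_i$ is monotone, so its total variation is at most $K$. Also $|f_t-p_i(x_t)|\le|c_{it}|$ for $t\in I_i$. Therefore
\[
\tau T/4\le GK+2\sum_i\|c_i\|_1 .
\]
It follows that $\sum_i\|c_i\|_1\ge\tau T/16$, and the Cauchy--Schwarz inequality gives (b).

Now choose $G$ so that $C(\kappa^2G)^{-1/3}\le\eta/4$, with $C$ from Lemma \ref{lem:sign}. Put $n=|I_G|$. If (c) fails and $T$ is large, then at least $n^2/100$ pairs of dates in $I_G$ have regressors within $2\omega$ of each other. By \eqref{eq:close}, the expected number of such pairs is at most $6\omega n^2/\underline\sigma$. For small $\omega$, (c) thus fails with probability at most $\eta/4$.

Altogether $P(\mathcal D)\ge1-3\eta/4$. Since $\vartheta$ is fixed and $\rho$ is bounded, $P(\mathcal E)\to1$, and $\beta\le1$ on $\mathcal D$ for large $T$. Lemma \ref{lem:sign}(ii) and $T\rho\to\infty$ give $\liminf E\phi_T\ge1-\eta=\pi$.
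\end{proof}

\end{document}
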